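# On the Lyapunov Effective Resistance as a Test for Negative Weights in Strongly Connected Digraphs: The Sharp Factor κ ln N

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly connected digraph with $N$ nodes and non-negative weights is perturbed by negative weights. It is known that the effective resistance $r_{uv}$, defined for digraphs by a Lyapunov equation, does not give the exact threshold at which consensus is lost. We determine, up to absolute constants, how much it does guarantee. Let $\kappa$ be the ratio of the largest to the smallest entry of the positive left null vector of the Laplacian matrix. First, negative weights of magnitude less than $c_0/(\kappa r_{uv}\ln N)$ between $u$ and $v$ are shown to preserve consensus, where $c_0>0$ is an absolute constant. For every $\kappa\ge1$ and $N\ge273$ this is optimal up to the constant, so the logarithm is needed even for weight-balanced graphs. Secondly, for weight-balanced graphs with any set of undirected negative edges, the resistance-matrix criterion for undirected graphs is shown to remain sufficient once it is tightened by the factor $6\ln N$.

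## 1. Introduction

A network of agents with diffusive coupling reaches consensus exactly when its Laplacian matrix has a simple zero eigenvalue and all other eigenvalues have positive real parts. Antagonistic or faulty links enter this matrix as negative weights, and one would like to know how large they may be.

For undirected graphs the answer is electrical. A negative edge of magnitude $\delta$ between $u$ and $v$ is tolerated if and only if $\delta r_{uv}<1$, where $r_{uv}$ is the effective resistance [1]. Several negative edges are handled by a resistance matrix [2].

For directed graphs, margins have been obtained from the Nyquist criterion [3, 4], and sufficient conditions from eventual positivity [5]. The Nyquist margins involve a transfer function at all frequencies, because consensus can be lost through an oscillation. For weight-balanced graphs one can also test the symmetric part of the Laplacian matrix, which amounts to using the resistance of the symmetrized graph.

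Young, Scardovi and Leonard [6] defined an effective resistance for digraphs through a Lyapunov equation. It measures the disagreement between two agents under noise. A different resistance, based on the pseudoinverse and related to commute times, is studied in [7, 8]. Ahmadizadeh, Shames, Martin and Nešić [4, Section 3.1] observed that their bound on negative weights is not expressed by the resistance of [6]. This excludes an identity, but it leaves room for an inequality: does a small resistance force a large margin? For normal Laplacian matrices, the resistance of [6] is that of the symmetrized graph. Beyond that case the question appears not to have been considered.

We show that on strongly connected digraphs the test $\delta r_{uv}<1$ becomes valid after a correction of order $\kappa\ln N$, where $\kappa$ measures the imbalance of the graph. No correction of smaller order suffices. The correction does not otherwise depend on the weights. For balanced graphs we also treat arbitrarily many undirected negative edges, and we show that the largest ratio of the pseudoinverse resistance to the Lyapunov resistance has order $\ln N$. The new test can certify weights that exceed those certified by the symmetric part by a factor of order $\sqrt N/\ln N$. It is sufficient but not necessary.

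The proofs borrow several classical ideas. These are Kron reduction [9], the representation of a contraction semigroup by its dissipated energy [10], and the passage from a frequency to its multiples, which is familiar from Perron–Frobenius theory. The extremal graphs were suggested by the derivative on a half-line, Lions' counterexample to Kato's square root problem for accretive operators [11].

Section 2 fixes the notation. Section 3 states two questions and answers them. Section 4 applies the results to noisy consensus and gives examples, and Section 5 concludes. Two lemmas are proved in the appendices.

## 2. Preliminaries and Graph Notation

We write $\mathrm j$ for the imaginary unit, $\mathbf e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector and $\mathbf 1_{\mathcal S}$ for the indicator of a set $\mathcal S$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.

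Throughout, $\mathcal G$ is a **strongly connected digraph with $N\ge2$ nodes and non-negative weights** $a_{il}$. Its Laplacian matrix is defined by $(Lx)_i=\sum_l a_{il}(x_i-x_l)$.

Let $m$ be the positive vector with $m^TL=0$ and $\min_i m_i=1$, and put $M=\operatorname{diag}(m)$. The *imbalance* of $\mathcal G$ is $\kappa=\max_i m_i$. The graph is *balanced*, meaning that each node has equal weighted in-degree and out-degree, if and only if $\kappa=1$. Since $ML$ has zero row and column sums,

$$x^*(ML+L^TM)x=\sum_{i,l}m_ia_{il}|x_i-x_l|^2 .\tag{1}$$

Let the rows of $Q$ be an orthonormal basis of $\mathbf 1^\perp$. For any signed Laplacian matrix $L'$, the reduced matrix $QL'Q^T$ has the spectrum of $L'$ with one zero removed. We say that $L'$ *satisfies the consensus condition* if all eigenvalues of $QL'Q^T$ have positive real parts. The matrix $L$ satisfies it.

**Definition 1** ([6]). Put $\bar L=QLQ^T$, let $\Sigma$ solve $\bar L\Sigma+\Sigma\bar L^T=I$, and set $X=2Q^T\Sigma Q$. The *effective resistance* between distinct nodes $u$ and $v$ is $r_{uv}=b^TXb$, where $b=\mathbf e_u-\mathbf e_v$.

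We have $\Sigma=\int_0^\infty e^{-t\bar L}e^{-t\bar L^T}dt$ and $L^TQ^T=Q^T\bar L^T$. Hence

$$w^*Xw=2\int_0^\infty\|e^{-tL^T}w\|^2dt\qquad\text{whenever }\mathbf 1^Tw=0,\tag{2}$$

and the integrand decays exponentially.

The next lemma describes the graph as seen from two of its nodes.

**Lemma 1.** *For $\Re s\ge0$, the Schur complement of $M(sI+L)$ onto $\{u,v\}$ has the form*

$$Y(s)=c\begin{bmatrix}1+\alpha(s)&-\phi(s)\\-\psi(s)&1+\beta(s)\end{bmatrix},\qquad c>0,\quad c\ge m_ua_{uv},$$

*with rational entries and the following properties.*

1. *The functions $\phi$ and $\psi$ are Laplace transforms of probability measures on $[0,\infty)$.*
2. *Each of $\alpha,\beta$ has the form $ps+\int_0^\infty(1-e^{-st})\rho(t)\,dt$, where $p>0$ and $\rho\ge0$ is integrable.*
3. *Every pair $(x_u,x_v)$ extends to a vector $x$ with $\|x\|_\infty=\max(|x_u|,|x_v|)$ such that $M(sI+L)x$ equals $Y(s)(x_u,x_v)^T$ on $\{u,v\}$ and vanishes elsewhere.*

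*In particular, there is a vector $x$ with*

$$MLx=cb,\qquad b^Tx=1,\qquad\|x\|_\infty=\tfrac12 .\tag{3}$$

*Proof.* Let $\mathcal B=\{u,v\}$ and let $\mathcal I$ be its complement. By strong connectivity, $L_{\mathcal{II}}$ is a nonsingular M-matrix. Thus $\Gamma(t)=-e^{-tL_{\mathcal{II}}}L_{\mathcal{IB}}$ is non-negative and decays exponentially. From $L\mathbf 1=0$ we get $\int_0^\infty\Gamma(t)\mathbf 1\,dt=\mathbf 1$. The extension $x_{\mathcal I}=\int_0^\infty e^{-st}\Gamma(t)x_{\mathcal B}\,dt$ proves Property 3.

Moreover,

$$Y(s)=M_{\mathcal{BB}}\Big(sI+L_{\mathcal{BB}}-\int_0^\infty e^{-st}(-L_{\mathcal{BI}})\Gamma(t)\,dt\Big),\qquad (-L_{\mathcal{BI}})\Gamma(t)\ge0 .$$

The matrix $Y(0)$ inherits zero row sums, zero column sums and corank one from $ML$. Its off-diagonal entries therefore have a common value $-c<0$. The displayed formula now gives $c\ge m_ua_{uv}$ and Properties 1 and 2. For (3), extend $(\frac12,-\frac12)$ at $s=0$. ∎

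## 3. Problem Formulation and Results

### 3.1. Negative weights between one pair of nodes

As in [4], add the weights $-\delta_{uv}\le0$ and $-\delta_{vu}\le0$ to the pairs $(u,v)$ and $(v,u)$, which need not be edges of $\mathcal G$. The new Laplacian matrix is $L-P$, where

$$P=(\delta_{uv}\mathbf e_u-\delta_{vu}\mathbf e_v)b^T .$$

**Definition 2.** The *margin* $\delta^*_{uv}$ is the supremum of all $\delta\ge0$ such that $L-P$ satisfies the consensus condition for all $\delta_{uv},\delta_{vu}\in[0,\delta]$.

**Question 1.** How small can $\delta^*_{uv}r_{uv}$ be for a graph with $N$ nodes and imbalance $\kappa$?

Put $y(t)=e^{-tL^T}b$, and let $\hat y(s)$ be its Laplace transform. For $\Re s\ge0$, the determinant formula for a rank-one update gives

$$\det\big(sI+Q(L-P)Q^T\big)=\det(sI+\bar L)\,\big(1-\delta_{uv}\hat y_u(s)+\delta_{vu}\hat y_v(s)\big).\tag{4}$$

At $s=0$ this yields the necessary condition for consensus of [4, Theorem 1]:

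$$\delta_{uv}\hat y_u(0)-\delta_{vu}\hat y_v(0)<1 .\tag{5}$$

We connect the margin to the resistance through solutions $\omega\in\mathbb R$, $\gamma\in\mathbb C$, $x\in\mathbb C^N$ of

$$M(L+\mathrm j\omega I)x=\gamma b,\qquad b^Tx=1 .\tag{6}$$

Here an alternating current $\gamma$ sustains a unit voltage between $u$ and $v$. The first lemma below says that a loss of consensus produces a solution with a small current and bounded potentials. It is proved in Appendix A. The second says that such a solution forces a large resistance.

**Lemma 2.** *There is an absolute constant $C$ with the following property. If $Q(L-P)Q^T$ has an eigenvalue on the imaginary axis, then (6) has a solution with $\|x\|_\infty\le3$ and $|\gamma|\le C\kappa\max(\delta_{uv},\delta_{vu})$.*

**Lemma 3.** *Every solution of (6) satisfies $|\gamma|\,r_{uv}\big(2+\ln(1+4\|x\|^2)\big)\ge1$.*

*Proof.* Write $r=r_{uv}$ and $S=ML+L^TM$. By (1), $S$ is positive semidefinite. Define

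$$h(t)=M^{-1}y(t),\qquad f(t)=\big(h(t)^TSh(t)\big)^{1/2},\qquad g(t)=y(t)^TM^{-1}b .$$

The derivative of $y(t+\tau)^TM^{-1}y(\tau)$ with respect to $\tau$ is $-h(t+\tau)^TSh(\tau)$. Integrating, we obtain

$$|g(t)|\le\int_0^\infty f(t+\tau)f(\tau)\,d\tau,\qquad \int_t^\infty f^2=y(t)^TM^{-1}y(t)\le\|y(t)\|^2 .$$

The second relation and (2) give $\int_0^\infty f^2\le2$ and $\int_0^\infty tf^2\le r/2$. Therefore

$$\int_0^\infty(t+r/4)f(t)^2dt\le r .$$

For $T>0$, let $E_1$ and $E_2$ be the parts of this integral over $[0,T]$ and $[T,\infty)$. Put $J_1=\int_0^Tf$ and $J_2=(T\int_T^\infty f^2)^{1/2}$. Then $J_2^2\le E_2$, and the Cauchy–Schwarz inequality gives $J_1^2\le E_1\ln(1+4T/r)$. Now

$$\int_0^\infty e^{-t/T}|g(t)|\,dt\le\iint_{0<\tau<t}e^{-(t-\tau)/T}f(t)f(\tau)\,d\tau\,dt .$$

The region $t\le T$ contributes at most $J_1^2/2$. The region $\tau\le T<t$ contributes at most $J_1J_2/\sqrt2$, by Cauchy–Schwarz in $t$. The region $\tau>T$ contributes at most $J_2^2$, by Young's convolution inequality. As $E_1+E_2\le r$, it follows that

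$$\int_0^\infty e^{-t/T}|g(t)|\,dt\le\big(J_1/\sqrt2+J_2\big)^2\le r\big(1+\tfrac12\ln(1+4T/r)\big).\tag{7}$$

Let $s=1/T+\mathrm j\omega$. By (6), $(sI+L)x=\gamma M^{-1}b+x/T$. Multiplying by $b^T(sI+L)^{-1}=\hat y(s)^T$ gives

$$1=\gamma\int_0^\infty e^{-st}g(t)\,dt+\frac{\hat y(s)^Tx}{T}.$$

By (2) and Cauchy–Schwarz, $\|\hat y(s)\|\le\frac12\sqrt{Tr}$. For $T=r\|x\|^2$ the last term therefore has modulus at most $\frac12$, and (7) gives the claim. ∎

We now state the sufficiency result.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for every strongly connected digraph with non-negative weights, $N\ge2$ nodes and imbalance $\kappa$, and for all distinct nodes $u,v$,*

$$\delta^*_{uv}\ \ge\ \frac{c_0}{\kappa\,r_{uv}\ln N}.$$

*Proof.* Suppose that the consensus condition fails for some $\delta_{uv},\delta_{vu}\in[0,\delta]$. By continuity of the eigenvalues, we can multiply $P$ by a number in $(0,1]$ so that $Q(L-P)Q^T$ has an eigenvalue on the imaginary axis. Lemmas 2 and 3 then give

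$$C\kappa\,\delta\,r_{uv}\big(2+\ln(1+36N)\big)\ge1 .$$

The last factor is at most $10\ln N$ for $N\ge2$. ∎

The next theorem shows that the factors $\kappa$ and $\ln N$ are needed simultaneously, even when $\delta_{uv}=\delta_{vu}$.

**Theorem 2.** *For every $N\ge273$ and $\kappa\ge1$, there is a strongly connected digraph with non-negative weights, $N$ nodes and imbalance $\kappa$, containing nodes $u,v$ with the following property. The consensus condition fails for $L-P$ whenever*

$$\delta_{uv}\ge\frac{256}{\kappa\,r_{uv}\ln N}\qquad\text{and}\qquad\delta_{vu}\ge0 .$$

*Proof.* **Construction.** Let $K\ge1$ be the largest integer with $\sum_{k=0}^{K+1}16^k\le N$. Then $N<16^{K+3}\le16^{4K}$, so $K\ge(\ln N)/12$.

Partition the nodes into levels $\mathcal V_0,\dots,\mathcal V_{K+1}$ of sizes $n_k=16^k$ for $k\le K$ and $n_{K+1}\ge16^{K+1}$. Let $\mathcal V_0=\{v\}$, and choose $u\in\mathcal V_K$. Put $m_i=\kappa$ on the last two levels and $m_i=1$ elsewhere, and let $\mu_k=\sum_{i\in\mathcal V_k}m_i$. Define the non-increasing sequence

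$$F_k=k^{-2}\quad(1\le k\le K),\qquad F_{K+1}=\frac1{\kappa K^4},\qquad F_{K+2}=0 .$$

The graph has the following edges, where $1\le k\le K+1$:

- from each node of $\mathcal V_k$ to each node of $\mathcal V_{k-1}$, with weight $F_k/(\mu_kn_{k-1})$;
- from $v$ to each node of $\mathcal V_k$, with weight $(F_k-F_{k+1})/n_k$;
- in both directions between any two nodes of $\mathcal V_K$, with weight $1$.

It is strongly connected because $F_{K+1}>0$. Regard $m_ia_{il}$ as a flow, and ignore the edges inside $\mathcal V_K$, whose flows cancel. The inflow and the outflow both equal $F_k/n_k$ at a node of $\mathcal V_k$ with $k\ge1$, and both equal $F_1$ at $v$. Hence $m^TL=0$, and the imbalance is $\kappa$.

**Reduction to levels.** The vector $w=\mathbf e_u-\mathbf 1_{\mathcal V_K}/n_K$ satisfies $L^Tw=dw$ with $d=n_K+F_K/\mu_K$. The vectors that are constant on each level form an invariant subspace of $L^T$ orthogonal to $w$. Thus

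$$y(t)=e^{-dt}w-\tilde y(t),\qquad \tilde y(t)=e^{-tL^T}\big(\mathbf e_v-\mathbf 1_{\mathcal V_K}/n_K\big).$$

Let $p_k(t)$ be the sum of the entries of $\tilde y(t)$ on $\mathcal V_k$. Put $h_k=p_k/\mu_k$ and $q_k=p_k/\sqrt{n_k}$. Then $\sum_kp_k=0$, and (2) gives

$$r_{uv}\le1+2\int_0^\infty\sum_{k=0}^{K+1}q_k^2\,dt .\tag{8}$$

Define $Z_k=(p_0+\dots+p_k)/F_{k+1}$ for $0\le k\le K$, and $Z_{-1}=0$. Counting the flow into and out of $\mathcal V_0\cup\dots\cup\mathcal V_k$, we find

$$\dot Z_k=h_{k+1}-h_0,\qquad Z_k(0)=(k+1)^2\ \ (k<K),\qquad Z_K(0)=0 .\tag{9}$$

**The resistance is at most $20K$.** Consider

$$V=\sum_{k=0}^K\frac{\mu_k}{n_k}F_{k+1}(Z_k-Z_{k-1})^2,\qquad V(0)=\sum_{k=0}^{K-1}\frac{(2k+1)^2}{(k+1)^2}+1\le4K-2 .$$

We have $F_1Z_0=p_0$, and for $1\le k\le K$,

$$F_{k+1}(Z_k-Z_{k-1})=p_k+(1-F_{k+1}/F_k)(p_0+\dots+p_{k-1}).$$

Since $\mu_k/n_k$ is non-decreasing and $n_{k+1}\ge16n_k$, equation (9) yields

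$$-\tfrac12\dot V=\sum_{k=0}^K(q_k+q_k')(q_k-q_k''),\qquad |q_k'|\le\sum_{i<k}4^{i-k}|q_i|,\qquad|q_k''|\le\tfrac14|q_{k+1}| .$$

Regard $q,q',q''$ as vectors indexed by $0,\dots,K$. Young's inequality gives $\|q'\|\le\|q\|/3$. From $p_{K+1}=-\sum_{k\le K}p_k$ we get $q_{K+1}^2\le\|q\|^2/15$, and hence $\|q''\|\le\|q\|/3$. It follows that

$$-\tfrac12\dot V\ge\big(1-\tfrac13-\tfrac13-\tfrac19\big)\|q\|^2=\tfrac29\|q\|^2 .$$

Integrating and using (8),

$$r_{uv}\le1+2\cdot\tfrac{16}{15}\cdot\tfrac94\,V(0)\le20K .\tag{10}$$

**The margin is at most $16/(15\kappa K^2)$.** Let $H_k=\int_0^\infty h_k\,dt$. Integrating (9) gives $H_k=H_0-k^2$ for $k\le K$, and $H_{K+1}=H_0$. We also have $\sum_k\mu_kH_k=0$ and $\mu_{K+1}\ge15\sum_{k\le K}\mu_k$. These imply $0\le H_0\le K^2/16$. Therefore

$$\hat y_v(0)=-H_0\le0,\qquad \hat y_u(0)\ge-\kappa H_K=\kappa(K^2-H_0)\ge\tfrac{15}{16}\kappa K^2 .\tag{11}$$

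So (5) is violated whenever $\delta_{uv}\ge16/(15\kappa K^2)$. By (10) and $K\ge(\ln N)/12$, we have $K^2\ge r_{uv}(\ln N)/240$, which completes the proof. ∎

Theorems 1 and 2 answer Question 1. Uniformly in $N\ge273$ and $\kappa\ge1$, the infimum of $\delta^*_{uv}r_{uv}$ has order $1/(\kappa\ln N)$.

The same arguments compare the two notions of directed resistance.

**Corollary 1.** *Every balanced strongly connected digraph with non-negative weights satisfies*

$$b^TL^\dagger b\le\big(2+\ln(N+1)\big)r_{uv},$$

*where $L^\dagger$ is the pseudoinverse. For every $N\ge273$, some such graph has a pair of nodes with $b^TL^\dagger b\ge r_{uv}(\ln N)/240$.*

*Proof.* For a balanced graph, $L^\dagger=Q^T\bar L^{-1}Q$. Thus $b^TL^\dagger b=\hat y_u(0)-\hat y_v(0)$, and by (3) this number equals $1/c$. The upper bound is Lemma 3 applied to (3). For the graph of Theorem 2 with $\kappa=1$, (11) gives $b^TL^\dagger b\ge K^2$. ∎

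### 3.2. Balanced graphs with many negative edges

Now add an undirected edge of weight $-\delta_{uv}\le0$ between each pair $\{u,v\}$. The new Laplacian matrix is $L-P$ with

$$P=\sum_{u<v}\delta_{uv}(\mathbf e_u-\mathbf e_v)(\mathbf e_u-\mathbf e_v)^T .\tag{12}$$

The eigenvalues of $XP$ are real and non-negative. If $\mathcal G$ is undirected, then $X=L^\dagger$, and the consensus condition is equivalent to $\lambda_{\max}(XP)<1$. This is a form of the resistance-matrix criterion; see [1, 2].

**Question 2.** By what factor must this criterion be tightened to be sufficient for all balanced digraphs with $N$ nodes?

By Theorem 2, a factor of order $\ln N$ is needed already for one edge. The following lemma, proved in Appendix B, shows that further edges cost nothing more.

**Lemma 4.** *Let $\mathcal G$ be balanced, let $\omega\in\mathbb R$, and let $w\in\mathbb C^N$ satisfy $\mathbf 1^Tw=0$. Then $z=\int_0^\infty e^{\mathrm j\omega t}e^{-tL^T}w\,dt$ satisfies*

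$$(L^T-\mathrm j\omega I)z=w,\qquad \Re(z^*w)\le5.6\,(\ln N)\,w^*Xw .$$

**Theorem 3.** *Let $\mathcal G$ be a balanced strongly connected digraph with non-negative weights and $N\ge2$ nodes, and let $P$ be as in (12). If*

$$\lambda_{\max}(XP)\le\frac1{6\ln N},$$

*then $L-P$ satisfies the consensus condition. In particular, this holds if $\sum_{u<v}\delta_{uv}r_{uv}\le1/(6\ln N)$.*

*Proof.* Suppose that the consensus condition fails. Both $L$ and $P$ leave $\mathbf 1^\perp$ invariant. After multiplying $P$ by a number in $(0,1]$, we find $\omega\in\mathbb R$ and $x\ne0$ with $\mathbf 1^Tx=0$ and

$$w:=Px=(L+\mathrm j\omega I)x .$$

Since $L$ satisfies the consensus condition, $w\neq0$, and so $x^*Px>0$. With $z$ as in Lemma 4,

$$z^*w=\big((L^T-\mathrm j\omega I)z\big)^*x=w^*x=x^*Px .$$

Consequently

$$x^*Px\le5.6\,(\ln N)\,x^*PXPx\le5.6\,(\ln N)\,\lambda_{\max}(XP)\,x^*Px<x^*Px,$$

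a contradiction. The last assertion follows from $\lambda_{\max}(XP)\le\operatorname{tr}(XP)=\sum_{u<v}\delta_{uv}r_{uv}$. ∎

## 4. Application

Consider the noisy consensus network $d\mathbf x=-L\mathbf x\,dt+d\mathbf B$, where $\mathbf B$ is a standard Brownian motion in $\mathbb R^N$. By (2), the variance of $x_u-x_v$ tends to $\sigma_{uv}^2=r_{uv}/2$. Theorem 3 therefore shows that a balanced network tolerates undirected antagonistic links whenever

$$\sum_{u<v}\delta_{uv}\sigma_{uv}^2\le\frac1{12\ln N}.$$

This test uses only the number of agents and the fluctuations of the pairs concerned. It requires neither the edges nor their weights. The following examples compare it with two other tests.

**Example 1.** Take the directed cycle with $2n$ nodes and unit weights. Let $u,v$ be antipodal, and let $\delta_{uv}=\delta_{vu}=\delta$. Since $L$ is normal, $X=2(L+L^T)^\dagger$, and so $r_{uv}=n$. Solving $(sI+L^T)\hat y=b$ along the cycle gives

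$$\hat y_u(s)-\hat y_v(s)=\frac{2}{1+s+(1+s)^{1-n}} .$$

The necessary condition (5) reads $\delta<1$.

Put $s=\mathrm j\tan\vartheta$. The imaginary part of the denominator is $\tan\vartheta-\cos^{n-1}\vartheta\,\sin((n-1)\vartheta)$. For large $n$ it changes sign between $\pi/(n+2)$ and $\pi/(n-1)$. On that interval the real part is $\pi^2/(2n)+O(n^{-2})$. By (4), an undamped oscillation occurs at some $\delta=(\pi^2/4+o(1))/r_{uv}$. Thus (5) overestimates the margin by a factor of order at least $n$, while Theorem 1 locates it within a factor of order $\ln n$.

**Example 2.** In the same cycle, replace $v$ by a complete undirected graph with unit weights on $4n$ nodes, one of which is called $v$. Divide the entering edge and the leaving edge equally among these nodes. The graph is balanced, and $N=6n-1$. Shorting the new nodes shows that the graph with Laplacian matrix $(L+L^T)/2$ has resistance at least $n$ between $u$ and $v$. The symmetric part therefore certifies only weights below $1/n$.

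As in the proof of Theorem 2, $y$ splits into two orthogonal parts. One is supported on the new nodes and has norm at most $e^{-t}$. The other is constant on the new nodes. With $\phi=(1+s)^{1-n}$, its Laplace transforms at $u$ and at a new node are

$$U=\frac{1+4ns-\phi}{\Delta},\qquad W=-\frac{1+s-\phi}{\Delta},\qquad \Delta=(1+s)(1+4ns)-\phi^2 .$$

On the imaginary axis, $|1-\phi|\le(n-1)|s|$ and $|\Delta-4ns(1+s)|\le2n|s|$. Hence

$$\frac1{2|1+s|}\le|U|\le\frac5{2|1+s|},\qquad |W|\le\min\Big(\frac1{2|1+s|},\frac1{n|s|}\Big).$$

The transforms at the remaining nodes are $U(1+s)^{-k}$ and $W(1+s)^{-k}$ for $1\le k<n$. The integral $\int(1+\omega^2)^{-k}d\omega$ has order $k^{-1/2}$, and $4n\int|W|^2d\omega=O(1)$. By Plancherel's theorem, $r_{uv}$ has order $\sqrt N$. Theorems 1 and 3 thus certify weights of order $1/(\sqrt N\ln N)$, instead of $1/N$.

The same bounds give $|\hat y_u|+|\hat y_v|\le4$ on the imaginary axis, so $\delta^*_{uv}\ge1/4$ by (4). Hence $\delta^*_{uv}r_{uv}$ can grow at least like $\sqrt N$, and Theorem 1 has no converse with a logarithmic loss.

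## 5. Conclusion

For strongly connected digraphs with non-negative weights, the Lyapunov effective resistance guarantees a margin against negative weights on a pair of nodes. The worst-case loss relative to the undirected formula has order $\kappa\ln N$. For balanced graphs, a loss of the same order covers any set of undirected negative edges. We have not determined the best constants, the largest possible value of $\delta^*_{uv}r_{uv}$, or whether Theorem 3 has an analogue for many directed negative edges.

## Appendix A. Proof of Lemma 2

With $c$ as in Lemma 1, put

$$\epsilon_1=m_u\delta_{uv}/c,\qquad\epsilon_2=m_v\delta_{vu}/c,\qquad\epsilon=\max(\epsilon_1,\epsilon_2).$$

Since $c\epsilon\le\kappa\max(\delta_{uv},\delta_{vu})$, it suffices to solve (6) with $\|x\|_\infty\le3$ and $\gamma=O(c\epsilon)$. All implied constants below are absolute.

Fix a sufficiently small absolute constant $\epsilon_0\le\frac12$. If $\epsilon\ge\epsilon_0$, then (3) is such a solution, with $\omega=0$ and $\gamma=c\le c\epsilon/\epsilon_0$. Assume from now on that $\epsilon<\epsilon_0$.

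**Step 1: the eigenvalue is not zero.** Taking Schur complements shows that $\det(sI+L-P)$ equals

$$\chi(s)=(1-\epsilon_1+\alpha)(1-\epsilon_2+\beta)-(\phi-\epsilon_1)(\psi-\epsilon_2)$$

times a polynomial without zeros in $\Re s\ge0$. By Lemma 1,

$$\chi'(0)=(1-\epsilon_2)\big(\alpha'(0)-\phi'(0)\big)+(1-\epsilon_1)\big(\beta'(0)-\psi'(0)\big)>0 .$$

So zero is a simple eigenvalue of $L-P$, and the hypothesis gives $\chi(\mathrm j\omega_0)=0$ for some real $\omega_0\ne0$.

From now on $\alpha,\beta,\phi,\psi$ denote the values at $\mathrm j\omega_0$. They satisfy $\Re\alpha,\Re\beta\ge0$ and $|\phi|,|\psi|\le1$.

**Step 2: estimates at $\omega_0$.** Put $\theta=\max(|1-\phi|,|1-\psi|)\le2$ and

$$\ell=2\Re\alpha+|\alpha|^2+2\Re\beta+|\beta|^2+(1-|\phi|^2)+(1-|\psi|^2).$$

The identity $|\phi-\epsilon_1|^2=(1-\epsilon_1)^2+\epsilon_1|1-\phi|^2-(1-\epsilon_1)(1-|\phi|^2)$ gives the first of the inequalities

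$$\frac{|\phi-\epsilon_1|^2}{(1-\epsilon_1)^2}\le\exp\big(4\epsilon\theta^2-(1-|\phi|^2)\big),\qquad\frac{|1-\epsilon_1+\alpha|^2}{(1-\epsilon_1)^2}\ge1+2\Re\alpha+|\alpha|^2 .$$

The second follows by expanding the square. The same inequalities hold for $\psi,\beta,\epsilon_2$. Taking moduli in $\chi(\mathrm j\omega_0)=0$ yields $1+\ell\le\exp(8\epsilon\theta^2)$. Therefore

$$\ell=O(\epsilon\theta^2),\qquad\alpha,\beta=O(\sqrt\epsilon\,\theta).\tag{A.1}$$

If $\theta=0$, then $\alpha=\beta=0$ and $Y(\mathrm j\omega_0)$ is singular. This is impossible because $L$ has no non-zero imaginary eigenvalue. Hence $\theta>0$.

Write $\phi=|\phi|\zeta_1$ and $\psi=|\psi|\zeta_2$ with $|\zeta_1|=|\zeta_2|=1$, and put $\eta=1-\zeta_1\zeta_2$. The equation $\chi(\mathrm j\omega_0)=0$ can be written as

$$(1+\alpha)(1+\beta)-\phi\psi=\epsilon_1(1+\beta-\psi)+\epsilon_2(1+\alpha-\phi).$$

The left side is $\alpha+\beta+\eta+O(\ell)$, and the right side is $O(\epsilon\theta)$. Thus

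$$\alpha+\beta+\eta=O(\epsilon\theta),\qquad\eta=O(\sqrt\epsilon\,\theta).\tag{A.2}$$

In particular $\zeta_2=\bar\zeta_1+O(\sqrt\epsilon\,\theta)$. Since $|\phi-\zeta_1|$ and $|\psi-\zeta_2|$ are at most $\ell$, it follows that $|1-\zeta_1|=\theta(1+O(\sqrt\epsilon))\ge\theta/2$.

**Step 3: passing to a multiple of $\omega_0$.** Write $\zeta_1=e^{\mathrm j\vartheta}$ with $\theta/2\le|\vartheta|\le\pi$, and let $k=\lceil\pi/(2|\vartheta|)\rceil$. Then $\pi/2\le k|\vartheta|\le\pi$, so

$$\Re\zeta_1^k\le0,\qquad k\theta\le2\pi,\qquad k^2\ell=O(\epsilon).$$

For $|\zeta|=1$ we have

$$|1-\zeta^k-k(1-\zeta)|=|1-\zeta|\,\Big|\sum_{i=0}^{k-1}(\zeta^i-1)\Big|\le\tfrac12k^2|1-\zeta|^2=k^2(1-\Re\zeta).\tag{A.3}$$

Let the subscript $k$ denote values at $\mathrm jk\omega_0$. We use (A.3) in three ways.

- Take $\zeta=e^{-\mathrm j\omega_0t}$ and integrate against the densities in Property 2 of Lemma 1. This gives $\alpha_k=k\alpha+O(\epsilon)$ and $\beta_k=k\beta+O(\epsilon)$.
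- Take $\zeta=\bar\zeta_1e^{-\mathrm j\omega_0t}$ and integrate against the probability measure of $\phi$. The mean of $\zeta$ is $|\phi|$, so $|\phi_k-\zeta_1^k|\le2k^2(1-|\phi|)=O(\epsilon)$. Likewise $\psi_k=\zeta_2^k+O(\epsilon)$.
- Take $\zeta=\zeta_1\zeta_2$. By (A.2), $1-\zeta_1^k\zeta_2^k=k\eta+O(\epsilon)$.

By (A.1) and (A.2), the quantities $\alpha_k$, $\beta_k$ and $\zeta_2^k-\bar\zeta_1^k$ are all $O(\sqrt\epsilon)$. Consequently

$$\Delta_k:=(1+\alpha_k)(1+\beta_k)-\phi_k\psi_k=k(\alpha+\beta+\eta)+O(\epsilon)=O(\epsilon),$$

$$\nu:=2+\alpha_k+\beta_k-\phi_k-\psi_k=2-2\Re\zeta_1^k+O(\sqrt\epsilon).$$

For small enough $\epsilon_0$ we have $|\nu|\ge1$ and $|\alpha_k|,|\beta_k|\le1$. Set

$$x_u=\frac{1+\beta_k-\phi_k}{\nu},\qquad x_v=-\frac{1+\alpha_k-\psi_k}{\nu}.$$

Then $x_u-x_v=1$ and $|x_u|,|x_v|\le3$, and direct multiplication gives

$$Y(\mathrm jk\omega_0)(x_u,x_v)^T=\frac{c\Delta_k}{\nu}(1,-1)^T .$$

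Property 3 of Lemma 1 extends this pair to a solution of (6) with $\omega=k\omega_0$, $\|x\|_\infty\le3$ and $\gamma=c\Delta_k/\nu=O(c\epsilon)$. ∎

## Appendix B. Proof of Lemma 4

We first show that

$$\|L^Te^{-tL^T}\|\le\frac N{2t}\qquad(t>0).\tag{B.1}$$

A balanced Laplacian matrix is a non-negative combination of Laplacian matrices of simple directed cycles. Each of these is normal, with spectrum in the sector $|\arg\lambda|\le\pi/2-\pi/N$. The numerical range of $L^T$ therefore lies in this sector, and $\|e^{-\tau L^T}\|\le1$ for $|\arg\tau|\le\pi/N$. Cauchy's estimate on the disc with centre $t$ and radius $t\sin(\pi/N)\ge2t/N$ proves (B.1).

In this appendix put $y(t)=e^{-tL^T}w$ and $R=w^*Xw=2\int_0^\infty\|y\|^2dt$. The identity $(L^T-\mathrm j\omega I)z=w$ follows by integration. For an edge $e=(i,l)$ of $\mathcal G$, write $a_e=a_{il}>0$ and $b_e=\mathbf e_i-\mathbf e_l$. By (1),

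$$2\Re(z^*w)=\sum_ea_e|b_e^Tz|^2\le\sum_ea_e\Big(\int_0^\infty|b_e^Ty(t)|\,dt\Big)^2 .$$

We give each edge its own time window. Split its integral into $I_e^{(1)}+I_e^{(2)}+I_e^{(3)}$ at the times

$$t_e=\frac1{4N^2a_e},\qquad T_e=\frac{N^5}{a_e}.$$

There are fewer than $N^2$ edges.

*Early times.* Since $|b_e^Ty|^2\le2\|y\|^2$, we have $(I_e^{(1)})^2\le t_eR$. Hence $\sum_ea_e(I_e^{(1)})^2\le R/4$.

*Intermediate times.* Cauchy–Schwarz gives $(I_e^{(2)})^2\le\ln(4N^7)\int_0^\infty t|b_e^Ty|^2dt$. By (1), $\sum_ea_e|b_e^Ty|^2=-\frac d{dt}\|y\|^2$. Integrating by parts,

$$\sum_ea_e(I_e^{(2)})^2\le\tfrac12R\ln(4N^7)\le4.5\,R\ln N .$$

*Late times.* Apply (3) to the ends of $e$, and recall that $c\ge a_e$. This gives a vector $x_e$ with $Lx_e=b_e$ and $\|x_e\|\le\sqrt N/(2a_e)$. By (B.1),

$$|b_e^Ty(t)|=\big|x_e^TL^Te^{-tL^T/2}\,y(t/2)\big|\le\frac{N^{3/2}}{2a_et}\,\|y(t/2)\| .$$

Cauchy–Schwarz now gives $(I_e^{(3)})^2\le N^3R/(4a_e^2T_e)$. Hence $\sum_ea_e(I_e^{(3)})^2\le R/4$.

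Combining the three estimates by Minkowski's inequality, we obtain for $N\ge2$

$$2\Re(z^*w)\le R\big(1+\sqrt{4.5\ln N}\big)^2\le11.2\,R\ln N .\qquad∎$$

## References

[1] D. Zelazo, M. Bürger, On the robustness of uncertain consensus networks, arXiv:1408.4471.

[2] W. Chen, D. Wang, J. Liu, Y. Chen, S. Z. Khong, T. Başar, K. H. Johansson, L. Qiu, On spectral properties of signed Laplacians with connections to eventual positivity, arXiv:2009.03581.

[3] D. Mukherjee, D. Zelazo, Consensus over weighted directed graphs: a robustness perspective, arXiv:1609.00283.

[4] S. Ahmadizadeh, I. Shames, S. Martin, D. Nešić, On eigenvalues of Laplacian matrix for a class of directed signed graphs, Linear Algebra Appl. 523 (2017) 281–306. Numbering refers to the corrected version, arXiv:1705.04406.

[5] A. Fontan, L. Wang, Y. Hong, G. Shi, C. Altafini, Multi-agent consensus over time-invariant and time-varying signed digraphs via eventual positivity, arXiv:2203.04215.

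[6] G. F. Young, L. Scardovi, N. E. Leonard, A new notion of effective resistance for directed graphs, Part I: Definition and properties, arXiv:1310.5163.

[7] D. Boley, G. Ranjan, Z.-L. Zhang, Commute times for a directed graph using an asymmetric Laplacian, Linear Algebra Appl. 435 (2011) 224–242.

[8] Y. Kajiura, K. Sato, Generalized resistance geometry from Kron reduction and effective resistance, arXiv:2603.29675.

[9] F. Dörfler, F. Bullo, Kron reduction of graphs with applications to electrical networks, IEEE Trans. Circuits Syst. I 60 (2013) 150–163.

[10] B. Sz.-Nagy, C. Foias, Harmonic Analysis of Operators on Hilbert Space, North-Holland, 1970.

[11] J.-L. Lions, Espaces d'interpolation et domaines de puissances fractionnaires d'opérateurs, J. Math. Soc. Japan 14 (1962) 233–241.
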